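# Short Certificates of Feasibility and Infeasibility for Systems of Convex Polynomial Inequalities

Claude

*Autonomous unpublished manuscript*

We study the exact feasibility of systems of inequalities defined by rational polynomials that are convex on \(\mathbb R^n\). Convexity is assumed and is not tested. The numbers of variables and constraints are arbitrary, and so is the degree, which is counted in unary. We prove that the least-norm solution of a feasible system is approximated within \(2^{-2^k}\) by an arithmetic circuit of size polynomial in \(k\) and the input size. Every infeasible system has an inconsistent set of at most \(n+1\) tangent inequalities computed by a circuit of polynomial size. Hence feasibility belongs to \(\mathrm{NP}^{\mathrm{PosSLP}}\cap\mathrm{coNP}^{\mathrm{PosSLP}}\), where PosSLP is the problem of deciding whether an integer given by a circuit is positive.

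For polynomials given by lists of monomials, we combine these results with the elimination of nonkilling constraints. We show that mixed-integer feasibility, with no bounds on the variables, is \(\mathrm{NP}^{\mathrm{PosSLP}}\)-complete. So is the problem of restoring feasibility by removing a prescribed number of constraints.

## 1. INTRODUCTION

We consider the system

\[
f_i(x)\le 0,\qquad i\in I=\{1,\dots,m\},\quad x\in\mathbb R^n, \tag{1.1}
\]

where each \(f_i\) is a polynomial with rational coefficients, convex on \(\mathbb R^n\). Its solution set is denoted by \(\mathcal R\).

Obuchowska [14], writing on convex analytic inequalities, pointed to the lack of efficient tests of feasibility. She studied the killing constraints, which can affect feasibility when the right-hand sides vary. She also studied the irreducible infeasible sets (IIS), which are the minimal infeasible subsystems, and the infeasibility sets, whose removal restores feasibility. Here we ask how the status of (1.1) can be certified exactly.

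For linear systems both answers have witnesses of polynomial bit length. This fails for convex quadratic systems. In Khachiyan's example \(x_1\ge2,\ x_{i+1}\ge x_i^2\), every solution has exponentially many digits. The same can happen to the multipliers that prove infeasibility (Example 4.1).

Such numbers may still have short descriptions. A *circuit* is a sequence of operations \(+,-,\times,\div\), starting from 1 and never dividing by zero. Its size is the number of operations. Comparing two numbers given by circuits is equivalent to the problem PosSLP of Allender et al. [2]. Tarasov and Vyalyi [21] reduced this comparison to semidefinite feasibility, and asked whether semidefinite feasibility is in NP relative to it. Pataki and Touzov [16] asked how large solutions of semidefinite programs can be represented in polynomial space. We answer the corresponding two questions for (1.1). The semidefinite case is not treated.

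To our knowledge, the best general upper bounds for (1.1) have been those for arbitrary polynomial systems. These are PSPACE [7] and, recently, the counting hierarchy [12, 15]. Meiburg [12] also places a special family of single inequalities in \(\mathrm P^{\mathrm{PosSLP}}\). Slot, Steurer, and Wiedmer [19] minimize one convex polynomial over a polyhedron approximately in polynomial time, and they list the complexity of the exact problem as unknown from degree four on. With integer variables, convex feasibility is polynomial in fixed dimension [10]. Linear systems with one additional quadratic inequality and some integer variables are in NP [8].

In Sections 2 and 3 each polynomial may be given by a program that computes it by \(+,-,\times\) from the variables and from constants given by circuits. The input size \(N\) includes the lengths of these programs, \(n\), and a bound on the degrees written in unary. This covers *explicit* polynomials, that is, lists of monomials with binary coefficients and unary exponents. Since convexity is NP-hard to recognize [1], all decision problems carry the promise that the polynomials are convex and obey the degree bound.

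In Section 2 we prove that the least-norm optimal solution of a convex polynomial program has short circuit approximations of doubly exponential accuracy. No constraint qualification or second-order condition is needed. In Section 3 we construct a short certificate for every IIS and obtain the bound \(\mathrm{NP}^{\mathrm{PosSLP}}\cap\mathrm{coNP}^{\mathrm{PosSLP}}\). In Section 4 we use the killing constraints to prove the completeness results for explicit polynomials.

The main argument runs as follows. Once the constraints are scaled by the orders of magnitude of their multipliers, an upper bound on all of them is also a lower bound on each. The sublevel sets are then close to ellipsoids. Over exponentially many scales, the rates at which their axes shrink change only polynomially often. Between two changes, Newton's method finds the center and the axes together.

Newton's method has been combined with PosSLP in [2, 9]. The use of derivatives as extra equations at a singular solution is the idea of deflation [11]. The description of sublevel sets by Taylor coefficients and weights goes back to work on convex hypersurfaces of finite type [6, 18]. We need a version of it that is uniform in the coefficients and valid at all scales.

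## 2. SHORT CIRCUITS FOR OPTIMAL SOLUTIONS

Logarithms have base 2, and \(|\cdot|\) is the Euclidean norm. A quantity is *moderate* if its absolute value is at most \(2^{\mathrm{poly}(N)}\), with a polynomial independent of the data.

We often use the following consequence of Lagrange interpolation. Let \(n,d\le N\). A polynomial of degree at most \(d\) in \(n\) variables has moderate coefficients if it is moderate on the unit ball, on \([0,1]^n\), or on \(\{0,\dots,d\}^n\).

The next statement combines the standard bounds for quantifier elimination and for sample points of semialgebraic sets [4, Chapters 13 and 14].

**Lemma 2.1.** *Let a nonempty set be defined by a first-order formula over the reals with a bounded number of quantifier blocks and at most \(N\) variables. Suppose the formula involves at most \(2^N\) integer polynomials, whose degrees and coefficient bit lengths are at most \(2^N\). Then the set contains a point of norm at most \(2^{2^{\mathrm{poly}(N)}}\).*

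Our input polynomials have coefficients of bit length \(2^{\mathrm{poly}(N)}\), so the lemma applies to formulas built from them.

Until the end of Lemma 2.6 we fix a point \(x^*\) and convex polynomials \(q=(q_0,\dots,q_r)\), given by programs of total size at most \(N\). We put

\[
p(h)=q(x^*+h)-q(x^*)
\]

and make three assumptions.

(A1) \(q_j(x^*)=0\) for \(j\ge1\).

(A2) \(\sum_{j=0}^r\theta_jp_j\ge0\) on \(\mathbb R^n\) for some \(\theta_j\in[1,2]\).

(A3) For an even \(d\ge2\), the polynomials \(q_0-|x|^d,\ q_1,\dots,q_r\) have degree less than \(d\). Moreover, \(n,r,d\le N\) and \(|x^*|\le2^{2^N}\).

A circuit can evaluate \(q\), but it has no access to \(x^*\) or \(q_0(x^*)\).

Let \(p^{(l)}\) be the homogeneous part of \(p\) of degree \(l\). For a *level* \(\tau\in\mathbb R\) define

\[
\varphi(h)=\max_j p_j(h),\qquad
\nu_\tau(h)=\max_{1\le l\le d}\bigl(2^{-\tau}|p^{(l)}(h)|_\infty\bigr)^{1/l}.
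\]

The function \(\nu_\tau\) is even and positively homogeneous, and

\[
2^{-\tau/d}|h|\le\nu_\tau(h)\le\nu_{\tau-s}(h)\le2^s\nu_\tau(h)\qquad(s\ge0). \tag{2.1}
\]

**Lemma 2.2.** *There are a moderate \(C\) and Euclidean norms \(|\cdot|_\tau\) such that, for all \(\tau\) and \(h\),*

\[
C^{-1}|h|_\tau\le\nu_\tau(h)\le C|h|_\tau, \tag{2.2}
\]

\[
\nu_\tau(h)\le C\max\{1,2^{-\tau}\varphi(h)\}. \tag{2.3}
\]

*Proof.* By (A2), \(\varphi\ge0\) and \(p_j\ge-2r\varphi\). Thus \(|p|_\infty\le2N\varphi\).

Let \(\Omega=\{h:\varphi(h)\le2^\tau\}\), a convex set containing 0. If \(\nu_\tau(h)\le1/2\), then \(|p(h)|_\infty\le2^\tau\sum_l2^{-l}\), so \(h\in\Omega\). If \(h\in\Omega\), then \(|p(sh)|_\infty\le2N2^\tau\) for \(0\le s\le1\). Interpolation in \(s\) then shows that \(\nu_\tau(h)\) is moderate.

Hence \(\nu_\tau\) is within a moderate factor of the norm with unit ball \(\Omega\cap(-\Omega)\). John's ellipsoid theorem gives (2.2). By convexity, \(h/\max\{1,2^{-\tau}\varphi(h)\}\) lies in \(\Omega\), which gives (2.3). ∎

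**Definition 2.1.** A closed interval is *regular*, with constant \(C_1\), if there are a matrix \(G\) and a matrix \(W=\operatorname{diag}(w_1,\dots,w_n)\), with \(w_i\in\{1,\frac12,\dots,\frac1d\}\), such that \(G_\tau=G\,2^{\tau W}\) satisfies

\[
C_1^{-1}|z|\le\nu_\tau(G_\tau z)\le C_1|z| \tag{2.4}
\]

for all \(z\) and all \(\tau\) in the interval.

**Lemma 2.3.** *For some moderate \(C_1\), every bounded interval is a union of at most \(nd+1\) regular intervals and polynomially many intervals of length \(\mathrm{poly}(N)\).*

*Proof.* For \(h\ne0\), let \(\kappa_\tau(h)\) be the least \(l\) attaining the maximum in \(\nu_\tau(h)\). The function \(\tau\mapsto\log\nu_\tau(h)\) is convex, with subgradient \(-1/\kappa_\tau(h)\). Therefore \(\kappa_\tau(h)\) is nondecreasing in \(\tau\), and

\[
\frac1{\kappa_\tau(h)}\le\frac{\log\nu_\sigma(h)-\log\nu_\tau(h)}{\tau-\sigma}\le\frac1{\kappa_\sigma(h)}\qquad(\sigma<\tau). \tag{2.5}
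\]

Statements about \(\kappa\) on a subspace will refer to its nonzero vectors.

Let \(a_l(\tau)\) be the largest dimension of a subspace on which \(\kappa_\tau\le l\). Thus \(a_0=0\) and \(a_d=n\). These integers are nonincreasing in \(\tau\), so the line splits into at most \(nd+1\) intervals on which all of them are constant. Put \(S=4d^4\lceil\log(2dC^2)\rceil\). It suffices to show that if \([\alpha,\beta]\) lies in one of these intervals and \(\beta-\alpha\ge2S\), then \([\alpha+S,\beta]\) is regular.

Fix \(1\le l<d\), and let \(\mu\) be the mean of \(1/l\) and \(1/(l+1)\). Diagonalize the norms \(|\cdot|_\alpha\) and \(|\cdot|_{\alpha+S}\) simultaneously. This gives \(\mathbb R^n=Y\oplus Z_l\), where the ratio \(|h|_\alpha/|h|_{\alpha+S}\) is at least \(2^{S\mu}\) on \(Y\) and at most \(2^{S\mu}\) on \(Z_l\). Since \(S>4d^2\log C\), relations (2.2) and (2.5) show that

\[
\kappa_\alpha\le l\ \text{ on }Y,\qquad \kappa_{\alpha+S}>l\ \text{ on }Z_l .
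\]

In particular, \(\dim Z_l\ge n-a_l\). Put \(Z_0=\mathbb R^n\).

For \(1\le l\le d\), choose a subspace \(Y_l\) of dimension \(a_l\) on which \(\kappa_\beta\le l\). Let \(V_l=Y_l\cap Z_{l-1}\). Then \(\dim V_l\ge a_l-a_{l-1}\). By monotonicity, \(\kappa_\tau=l\) on \(V_l\) throughout \([\alpha+S,\beta]\). On that interval we thus have

\[
\nu_\tau(h)=2^{(\beta-\tau)/l}\nu_\beta(h)\qquad(h\in V_l). \tag{2.6}
\]

Take \(h_l\in V_l\), not all zero, and \(\tau\in[\alpha+S,\beta]\). For the nonzero \(h_l\), the affine functions \(\tau'\mapsto\log\nu_{\tau'}(h_l)\) have slopes differing by at least \(d^{-2}\). The set on which some two of them are within \(\log(2dC^2)\) therefore has measure less than \(S\). Choose \(\tau'\in[\alpha+S,\beta]\) outside this set, with \(|\tau'-\tau|\le S\).

One of the numbers \(|h_l|_{\tau'}\) exceeds each of the others by a factor \(2d\). Hence \(|\sum h_l|_{\tau'}\ge\frac12\max|h_l|_{\tau'}\). By (2.1) and (2.2),

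\[
\frac{2^{-2S}}{2C^2}\max_l\nu_\tau(h_l)\le\nu_\tau\Bigl(\sum_lh_l\Bigr)\le C^2\sum_l\nu_\tau(h_l). \tag{2.7}
\]

The sum of the \(V_l\) is thus direct, and by counting dimensions it is \(\mathbb R^n\).

Choose in each \(V_l\) a basis orthonormal for \(|\cdot|_\beta\), and give its vectors the weight \(1/l\). Let these vectors be the columns of \(G_\beta\). Then (2.6) and (2.7) give (2.4) with a moderate constant. ∎

On a regular interval we write

\[
g_\tau(z)=x^*+G_\tau z,\qquad P_\tau(z)=2^{-\tau}p(G_\tau z).
\]

By (2.4), \(P_\tau\) is moderate on the unit ball, so its coefficients are moderate. Also

\[
P_{\tau-s}(z)=2^sP_\tau(2^{-sW}z). \tag{2.8}
\]

This rescaling multiplies the coefficient of \(z^\alpha\) by \(2^{s(1-w\cdot\alpha)}\).

Let \(\mathcal U\) be the space of affine vector fields \(X(z)=a+Mz\) such that \(M_{ij}=0\) unless \(w_i>w_j\). Let \(\|X\|\) be the largest absolute value of a coefficient of \(X\). For a polynomial map \(Q=(Q_0,\dots,Q_r)\), define \(\|Q\|\) in the same way, but *omit the constant term of \(Q_0\)*.

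**Lemma 2.4.** *There is a moderate \(C_2\) such that, on a regular interval, \(\|DP_\tau\cdot X\|\ge\|X\|/C_2\) for all \(X\in\mathcal U\).*

*Proof.* Let \(\|X\|=1\), \(P=P_\tau\), and \(Q=DP\cdot X\). Replacing \(X\) by \(-X\) if necessary, assume \(Q_0(0)\le0\).

Among the origin and the unit coordinate vectors there is a point \(z_0\) with \(|X(z_0)|_\infty\ge1/2\). Since \(M^n=0\), the trajectory of \(X\) through \(z_0\) is

\[
z(s)=z_0+\sum_{l=1}^n\frac{s^l}{l!}M^{l-1}X(z_0).
\]

By Markov's inequality for polynomials, for every \(R>0\) there is \(s\in[0,R]\) with \(|z(s)|\ge R/(4n^2)\).

Relations (2.3) and (2.4) give \(|z|\le CC_1\max\{1,\max_jP_j(z)\}\). For a suitable moderate \(R\), some component therefore satisfies

\[
1\le P_j(z(s))-P_j(z_0)=\int_0^sQ_j(z(u))\,du .
\]

The trajectory is moderate on \([0,R]\), and the omitted constant \(Q_0(0)\) is nonpositive. Hence the integral is at most a moderate multiple of \(\|Q\|\). ∎

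**Definition 2.2.** An affine map \(g(z)=x+Ez\) is an *\(A\)-chart at level \(\tau\)* if \(\nu_\tau(x-x^*)\le A\) and \(A^{-1}|z|\le\nu_\tau(Ez)\le A|z|\) for all \(z\). A circuit computes \(g\) if it computes the entries of \(x\) and \(E\).

We only assert that circuits exist. Rational constants of polynomial bit length, and pivots in Gaussian elimination, may therefore be chosen with knowledge of \(x^*\).

**Lemma 2.5.** *There is \(\Lambda_0=\mathrm{poly}(N)\) with the following property. Let \(\tau\) be an integer, let \(\Lambda\ge\Lambda_0\), and let \([\tau-\Lambda,\tau]\) be regular. Put \(\ell=\lfloor\Lambda/(8d^2)\rfloor\). A circuit computing an \(A\)-chart at level \(\tau\) extends to one computing a \(4C_1\)-chart at level \(\tau-\ell\). The number of added operations is polynomial in \(N\), \(\log A\), \(\log\Lambda\), and \(\log(2+|\tau|)\).*

*Proof.* Write \(P=P_\tau\).

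*Step 1. Terms of low weight.* Put \(\bar w_i=\lfloor4d^3w_i\rfloor\). Call a monomial \(z^\alpha\) of degree at most \(d\) *low* if \(\bar w\cdot\alpha\le4d^3-2d\). Then

\[
w\cdot\alpha\le1-\frac1{4d^2}\ \text{ if }z^\alpha\text{ is low},\qquad
w\cdot\alpha>1-\frac1{2d^2}\ \text{ otherwise}. \tag{2.9}
\]

For a map \(Q\) of degree at most \(d\), let \(LQ\) be the sum of its low terms, with the constant term of \(Q_0\) deleted.

The value \((LQ)_j(y)\) is a sum of coefficients of the univariate polynomial

\[
s\mapsto Q_j(s^{\bar w_1}y_1,\dots,s^{\bar w_n}y_n),
\]

whose degree is at most \(4d^4\). By interpolation, a circuit obtains this value from polynomially many values of \(Q\).

*Step 2. A well-conditioned linear map.* For \(X\in\mathcal U\) and \(0\le s\le\Lambda\), put \(X_s(z)=2^{sW}X(2^{-sW}z)\). The weights and their positive differences are at least \(d^{-2}\). Hence \(\|X_s\|\ge2^{s/d^2}\|X\|\).

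The map \(DP_{\tau-s}\cdot X_s\) arises from \(DP\cdot X\) by the rescaling (2.8). Lemma 2.4 and (2.9) give

\[
2^{s/d^2}\|X\|/C_2\le2^s\|L(DP\cdot X)\|+2^{s/(2d^2)}C'\|X\|,
\]

where \(C'\ge1\) is a moderate bound for \(\|DP\cdot X\|/\|X\|\). Take \(s=2d^2\log(2C_2C')\), and require \(\Lambda_0\ge s\). It follows that \(\|L(DP\cdot X)\|\ge2^{-s}\|X\|\).

Consider the linear functionals \(X\mapsto(L(DP\cdot X))_j(y)\) with \(y\in\{0,\dots,d\}^n\). Their coefficients are moderate. By interpolation, on each unit vector one of them has absolute value at least the reciprocal of a moderate number.

Select \(\dim\mathcal U\) of these functionals successively, each large on a unit vector annihilated by the previous ones. The resulting square matrix has a determinant with moderate reciprocal, and so it has a moderate inverse. Let \(\Theta(Q)\) be the list of the selected values \((LQ)_j(y)\). We have shown that

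\[
X\mapsto\Theta(DP\cdot X)\quad\text{has a moderate inverse.} \tag{2.10}
\]

*Step 3. Alignment.* Let \(\tilde g\) be the given chart. The coefficients of \(\tilde g^{-1}\circ g_\tau\) and of its inverse are at most \((C_1A)^2\). Compose \(\tilde g\) with a dyadic approximation of \(\tilde g^{-1}\circ g_\tau\). We obtain a circuit for a map \(g\) such that \(\Gamma=g_\tau^{-1}\circ g\) differs from the identity by at most \(2^{-b}\) in each coefficient. The number \(b=\mathrm{poly}(N)\) will be chosen large.

There is \(X^*\in\mathcal U\) for which

\[
\Pi=\Gamma\circ(\mathrm{id}+X^*)
\]

is linear and has \(\Pi_{ij}=0\) whenever \(w_i>w_j\). Indeed, these conditions form a square linear system for \(X^*\), whose matrix is close to the identity. Both \(X^*\) and \(\Pi-\mathrm{id}\) have size at most \(\mathrm{poly}(N)2^{-b}\).

Put \(\Pi_s=2^{sW}\Pi2^{-sW}\). For \(s\ge0\), no entry of \(\Pi-\mathrm{id}\) grows under this conjugation. Thus \(\Pi_s\) is within \(1/2\) of the identity in operator norm.

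The rescaling (2.8), with \(s=\Lambda\), carries \(P\circ\Pi\) to \(P_{\tau-\Lambda}\circ\Pi_\Lambda\). The latter map has moderate coefficients. By (2.9), for a moderate \(C_3\),

\[
|\Theta(P\circ\Pi)|\le C_3\,2^{-\Lambda/(4d^2)}. \tag{2.11}
\]

*Step 4. Newton's method.* For \(X\in\mathcal U\) define

\[
\Phi(X)=\Theta\bigl(2^{-\tau}q\circ g\circ(\mathrm{id}+X)\bigr)
=\Theta\bigl(P\circ\Gamma\circ(\mathrm{id}+X)\bigr).
\]

The two expressions agree by (A1), because \(\Theta\) ignores the constant term of component 0. By the first expression and the chain rule, a circuit evaluates \(\Phi\) and \(D\Phi\) in polynomially many operations. The factor \(2^{-\tau}\) is obtained by repeated squaring.

By the second expression, \(\Phi\) has degree at most \(d\) and moderate coefficients. Moreover, \(D\Phi(0)\) differs from the map (2.10) by a moderate multiple of \(2^{-b}\). Hence there is a moderate \(C_4\), valid for all sufficiently large \(b\), such that on the ball \(\|X\|\le1/C_4\) the inverse of \(D\Phi\) and the second derivatives of \(\Phi\) are bounded by \(C_4\), and

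\[
\|X-X'\|\le C_4|\Phi(X)-\Phi(X')|. \tag{2.12}
\]

We have \(\Phi(X^*)=\Theta(P\circ\Pi)\). Thus \(|\Phi(0)|\) is at most a moderate multiple of \(2^{-b}+2^{-\Lambda/(4d^2)}\).

Choose the polynomials \(b\) and \(\Lambda_0\) large enough that \(X^*\) lies in the ball and the Newton–Kantorovich theorem applies there with starting point 0. After \(O(\log\Lambda)\) Newton steps we obtain \(\hat X\) with \(|\Phi(\hat X)|\le2^{-\Lambda}\). By (2.11) and (2.12), \(\|\hat X-X^*\|\) is at most a moderate multiple of \(2^{-2\ell}\).

Let \(\hat g=g\circ(\mathrm{id}+\hat X)\circ2^{-\ell W}\). Conjugation by \(2^{\ell W}\) enlarges the coefficients of an affine map by at most \(2^\ell\). Therefore \(g_{\tau-\ell}^{-1}\circ\hat g\) differs from \(\Pi_\ell\) by a moderate multiple of \(2^{-\ell}\). For large \(\Lambda_0\), its constant term has norm at most 1 and its linear part is within \(3/4\) of the identity.

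Finally, replace each factor \(2^{-\ell w_i}\) in \(\hat g\) by \(2^{-\lfloor\ell w_i\rfloor}\), which is obtained by repeated squaring. By (2.4), the result is a \(4C_1\)-chart at level \(\tau-\ell\). ∎

**Lemma 2.6.** *Under (A1)–(A3), some circuit of size \(\mathrm{poly}(N)\) computes a point \(x\) with \(|x-x^*|\le2^{-2^N}\).*

*Proof.* The coefficients of \(p\) are at most \(2^{2^{\mathrm{poly}(N)}}\) in absolute value. Let \(T\le2^{\mathrm{poly}(N)}\) be a sufficiently large multiple of \(d\). By (A3), \(\nu_T(h)=2^{-T/d}|h|\) and \(|x^*|\le2^{T/d}\). Hence \(z\mapsto2^{T/d}z\) is a 1-chart at level \(T\), and it has a short circuit.

Decompose \([-T,T]\) by Lemma 2.3, and descend through integer levels. Suppose the current level lies in one of the regular intervals, at distance \(\Lambda\ge\Lambda_0\) from its lower end. Then apply Lemma 2.5. We may assume \(\Lambda_0\ge16d^2\), so this multiplies the distance by at most \(1-1/(16d^2)\). Altogether there are \(O(nd^3\log T)\) such steps.

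In every other case, lower the level by 1 and keep the same map. By (2.1), this at most doubles the constant of the chart. The number of these steps is bounded by a polynomial in \(N\) that does not depend on \(T\). All charts thus have moderate constants, with a bound independent of \(T\).

At level \(-T\), relation (2.1) shows that the center of the chart is within a moderate multiple of \(2^{-T/d}\) of \(x^*\). A suitable \(T\le2^{\mathrm{poly}(N)}\) gives the assertion. ∎

We now return to (1.1), and include a convex polynomial \(f_0\) in the input.

**Theorem 2.1.** *Suppose that \(\mathcal R\ne\emptyset\) and that \(f_0\) is bounded below on \(\mathcal R\). Let \(x^\circ\) be the minimizer of least norm. For every \(k\ge1\), some circuit of size \(\mathrm{poly}(N+k)\) computes a point \(y\) with*

\[
|y-x^\circ|\le2^{-2^k}.
\]

*Proof.* A convex polynomial that is bounded below on a nonempty set of the form (1.1) attains its infimum there [5]. Thus \(x^\circ\) exists.

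Choose an even \(d\) larger than all the degrees. For \(\varepsilon>0\) and \(\eta\ge0\), the problem

\[
\min\{\varepsilon^{-1}f_0(x)+|x|^d:\ f_i(x)\le\eta,\ i\in I\} \tag{2.13}
\]

has a strictly convex, coercive objective. Let \(x(\varepsilon,\eta)\) be its unique solution. By compactness and uniqueness, \(x(\varepsilon,\eta)\to x(\varepsilon,0)\) as \(\eta\to0\). Also \(x(\varepsilon,0)\to x^\circ\) as \(\varepsilon\to0\), since

\[
|x(\varepsilon,0)|\le|x^\circ|,\qquad f_0(x(\varepsilon,0))\le f_0(x^\circ)+\varepsilon|x^\circ|^d.
\]

Put \(\delta=2^{-2^{k+1}}\). Apply Lemma 2.1 to the nonempty set of \(t>0\) such that \(|x(\varepsilon,0)-x^\circ|\le\delta\) for all \(\varepsilon\in(0,1/t]\). We can then fix such an \(\varepsilon\) of the form \(2^{-2^a}\), with an integer \(a=\mathrm{poly}(N+k)\). In the same way, fix \(\eta>0\) of this form so that \(x^*=x(\varepsilon,\eta)\) is within \(\delta\) of \(x(\varepsilon,0)\).

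Every point of \(\mathcal R\) is a Slater point of (2.13), so Kuhn–Tucker multipliers \(\lambda_j\) exist. Let \(J\) be their support. Apply Lemma 2.1 to the Kuhn–Tucker conditions with this support, adjoining the variables \(1/\lambda_j\). We may then assume that \(|x^*|\), \(\lambda_j\), and \(1/\lambda_j\), for \(j\in J\), are at most \(2^{2^{\mathrm{poly}(N+k)}}\).

The polynomials

\[
q_0=\varepsilon^{-1}f_0+|x|^d,\qquad q_j=2^{\lfloor\log\lambda_j\rfloor}(f_j-\eta)\quad(j\in J)
\]

have programs of size \(\mathrm{poly}(N+k)\). Complementary slackness gives (A1). Since \(x^*\) minimizes the Lagrangian, (A2) holds. Condition (A3) holds with \(N\) replaced by \(\mathrm{poly}(N+k)\). Lemma 2.6 now gives \(y\) with \(|y-x^*|\le\delta\). Hence \(|y-x^\circ|\le3\delta\le2^{-2^k}\). ∎

By Lemma 2.1, \(x^\circ\) lies in a ball of radius \(2^{2^{\mathrm{poly}(N)}}\). On such a ball the \(f_i\) and their first two derivatives obey bounds of the same form. Thus Theorem 2.1 also approximates the values of the \(f_i\) at \(x^\circ\), and the coefficients of their linearizations there, within \(2^{-2^k}\).

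**Corollary 2.1.** *If (1.1) has a strictly feasible point, then it has one computed by a circuit of size \(\mathrm{poly}(N)\).*

*Proof.* By Lemma 2.1, the system \(f_i+\delta\le0\), \(i\in I\), is feasible for \(\delta=2^{-2^a}\) with some integer \(a=\mathrm{poly}(N)\). Apply Theorem 2.1 to this system with \(f_0=0\), approximating the constraint values within \(\delta/2\). ∎

## 3. CERTIFICATES FOR IRREDUCIBLE INFEASIBLE SETS

The qualitative part of the next lemma is the argument of [14, Theorem 3.1(a)].

**Lemma 3.1.** *There is a number \(\delta=2^{-2^a}\), with an integer \(a=\mathrm{poly}(N)\) depending only on \(N\), that has the following property. Let \(J\) be an IIS of (1.1), and let \(F=\max_{j\in J}f_j\). Let \(D\) be the space of directions along which all \(f_j\), \(j\in J\), are constant, and let \(H\) be a coordinate subspace complementary to \(D\). Then*

\[
F(x)\ge\delta(1+|x|_\infty)\qquad(x\in H). \tag{3.1}
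\]

*In particular, \(F\ge\delta\) on \(\mathbb R^n\).*

*Proof.* Let \(s\) be a direction of recession of \(F\). For \(j\in J\), the convex polynomial \(t\mapsto f_j(x+ts)\) is bounded above for \(t\ge0\). It is therefore affine with nonpositive slope. The slope does not depend on \(x\) [17, Theorem 8.5].

If this slope were negative for some \(j\), a solution of the subsystem \(J\setminus\{j\}\), moved far along \(s\), would solve the subsystem \(J\). Hence \(s\in D\).

The restriction of \(F\) to \(H\) is thus positive and has no nonzero direction of recession. Its level sets are bounded, so by convexity it grows at least linearly. This proves (3.1) for some positive \(\delta\). Lemma 2.1, applied to the set of admissible values of \(1/\delta\), gives the stated size. ∎

The *tangent function* of \(f_j\) at \(y\) is

\[
T_{j,y}(x)=f_j(y)+\langle\nabla f_j(y),x-y\rangle .
\]

Since \(T_{j,y}\le f_j\), the tangent inequality \(T_{j,y}(x)\le0\) is implied by the \(j\)th constraint.

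**Theorem 3.1.** *Let \(J\) be an IIS of (1.1). There are \(s\le n+1\), indices \(j_1,\dots,j_s\in J\), points \(y_1,\dots,y_s\), and numbers \(\mu_1,\dots,\mu_s>0\) such that*

\[
\sum_{l=1}^s\mu_lT_{j_l,y_l}(x)=1\qquad\text{for all }x\in\mathbb R^n. \tag{3.2}
\]

*The points and the multipliers can be computed by one circuit of size \(\mathrm{poly}(N)\).*

*Proof.* We use the notation of Lemma 3.1. Tangent functions are constant along \(D\), so it suffices to prove (3.2) on \(H\). If \(H=\{0\}\), one of the \(f_j\) is a positive constant, and the assertion is clear.

Otherwise, let \(\sigma\) run through the unit coordinate vectors of \(H\) and their negatives. Consider

\[
\min\{v-\tfrac\delta2\langle\sigma,x\rangle:\ x\in H,\ f_j(x)\le v,\ j\in J\}.
\]

By (3.1), the optimal value \(c_\sigma\) is at least \(\delta\). Let \((x^\sigma,v^\sigma)\) be the optimal solution of least norm. Then \(\frac\delta2\sigma\) is a subgradient of \(F|_H\) at \(x^\sigma\). Hence some convex combination of the active functions \(T_{j,x^\sigma}\) equals \(c_\sigma+\frac\delta2\langle\sigma,x\rangle\) on \(H\).

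By Theorem 2.1, a circuit of polynomial size computes a point \(y^\sigma\in H\) so close to \(x^\sigma\) that the same combination of the \(T_{j,y^\sigma}\) has a positive constant term, and has a gradient on \(H\) within \(\delta/(4n)\) of \(\frac\delta2\sigma\).

Given \(x\in H\), choose \(\sigma\) with \(\langle\sigma,x\rangle=|x|_\infty\). The corresponding combination is positive at \(x\). Thus the linear system \(T_{j,y^\sigma}\le0\), taken over all \(j\in J\) and all \(\sigma\), is infeasible.

By Farkas' lemma, the constant 1 is a nonnegative combination of these affine functions. By Carathéodory's theorem, we can take the functions used to be linearly independent. There are then at most \(n+1\) of them, and Gaussian elimination computes their multipliers. ∎

Identity (3.2) implies \(\sum\mu_lf_{j_l}\ge1\). For polynomials, Theorem 3.1 is thus a short and checkable form of the multiplier and cardinality results in [14, Theorems 3.3 and 3.4].

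**Theorem 3.2.** *Feasibility of (1.1), for convex polynomials with degree bound given in unary, belongs to*

\[
\mathrm{NP}^{\mathrm{PosSLP}}\cap\mathrm{coNP}^{\mathrm{PosSLP}}.
\]

*So does the problem of deciding whether a given subsystem is an IIS.*

*Proof.* By keeping numerators and denominators separately, a machine with a PosSLP oracle can check that a guessed circuit never divides by zero. It can also compare the numbers that the circuit computes.

To certify feasibility, guess a circuit for a point \(y\) and check that \(f_i(y)<\delta\) for all \(i\), with \(\delta\) from Lemma 3.1. By that lemma, no such point exists for an infeasible system. For a feasible system, Theorem 2.1 with \(f_0=0\) supplies a circuit of polynomial size.

To certify infeasibility, guess the data of Theorem 3.1. Check the signs of the multipliers, and compare the \(n+1\) coefficients on the two sides of (3.2).

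Whether \(J\) is an IIS is determined by the status of \(J\) and of the sets \(J\setminus\{j\}\), \(j\in J\). Each of these can be certified. ∎

## 4. KILLING CONSTRAINTS AND INTEGER VARIABLES

In this section the polynomials are explicit, and some prescribed coordinates of \(x\) may be required to be integers. In Khachiyan's example these integers are too long to be guessed. We avoid this difficulty by removing the nonkilling constraints.

We use the structure theorem of Slot, Steurer, and Wiedmer [19, Theorem 1.3]. It gives, in polynomial time, rational matrices \(B_i\) and vectors \(a_i\) such that

\[
f_i(x)=F_i(B_ix)+\langle a_i,x\rangle,\qquad F_i(y)\ge|y|^2/C-C, \tag{4.1}
\]

for some polynomials \(F_i\) and a moderate \(C\). The following procedure is Obuchowska's Algorithm A [14].

**ALGORITHM A.**

**Step 1.** Put \(J=I\).

**Step 2.** Let \(J'\) consist of those \(j\in J\) for which \(\langle a_j,s\rangle=0\) on the whole cone

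\[
\{s:\ B_is=0,\ \langle a_i,s\rangle\le0,\ i\in J\}. \tag{4.2}
\]

**Step 3.** If \(J'=J\), return \(K=J\). Otherwise replace \(J\) by \(J'\) and go to Step 2.

By linear programming, the algorithm runs in polynomial time. The next lemma is a solution bound of the kind developed for convex integer systems in [3, 20].

**Lemma 4.1.** *The system (1.1) has a mixed-integer solution if and only if the subsystem \(K\) has a mixed-integer solution of moderate norm.*

*Proof.* In Step 2, the rational cone (4.2) contains an integer vector \(s\) with \(\langle a_j,s\rangle<0\) for all \(j\in J\setminus J'\). Adding a large integer multiple of \(s\) turns a mixed-integer solution of the subsystem \(J'\) into one of the subsystem \(J\). Hence \(I\) and \(K\) have the same mixed-integer feasibility status.

If \(K\) is empty, the origin solves it. Otherwise, \(\sum_{i\in K}\langle a_i,s\rangle\) vanishes on the final cone. Linear programming duality gives numbers \(p_i\ge1\) and vectors \(u_i\), all of moderate size, with

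\[
\sum_{i\in K}p_ia_i=\sum_{i\in K}B_i^Tu_i. \tag{4.3}
\]

For any solution \(x\) of the subsystem \(K\), relation (4.1) yields

\[
0\ge\sum_{i\in K}\bigl(p_i|B_ix|^2/C-p_iC+\langle u_i,B_ix\rangle\bigr).
\]

Thus all \(B_ix\), \(i\in K\), are moderate. Also \(\langle a_i,x\rangle\le C\) by (4.1). Together with (4.3), this gives moderate lower bounds on the numbers \(\langle a_i,x\rangle\).

Let \(D\) be the common kernel of the \(B_i\) and \(a_i^T\), \(i\in K\). These data have polynomial bit length. By Cramer's rule, \(x\) is at moderate distance from \(D\), and \(D\) has a basis of moderate integer vectors. Subtracting a suitable integer combination of them makes \(x\) moderate. This preserves integrality and the values of the \(f_i\), \(i\in K\). ∎

For the lower bound we simulate multiplication by a curved function at very small arguments, a device used for example in [13]. We then force the simulation by convex quadratic inequalities.

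**Lemma 4.2.** *Feasibility of convex quadratic systems with some binary variables is \(\mathrm{NP}^{\mathrm{PosSLP}}\)-hard under polynomial-time many-one reductions. Without binary variables it is PosSLP-hard.*

*Proof.* *Step 1. A circuit problem.* Encode a computation of a nondeterministic oracle machine, including its queries and answers, by \(b\in\{0,1\}^s\). A division-free circuit with input \(b\) computes the integer \(v\) named by each query, using 0–1 selectors to choose operands and operations. The recorded answer \(\beta\in\{0,1\}\) is correct exactly when \((2\beta-1)(2v-1)>0\). Another gate, with values \(\pm1\), tells whether the rest of the computation is valid and accepting.

It therefore suffices to encode the following question. We are given a division-free circuit with marked gates whose values are odd integers. Does some \(b\in\{0,1\}^s\) make all marked gates positive? PosSLP reduces to the case \(s=0\).

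Arrange the circuit in layers, each containing a gate equal to 1. Layer 0 consists of \(1,b_1,\dots,b_s\). Every later gate is a product \(xx'\), where each factor is a gate of the previous layer, or a sum or difference of two such gates. All values are bounded by some \(V\ge2\) that is doubly exponential in the size.

*Step 2. Simulation.* Let \(\psi(t)=t^2/(1+t^2)\) and \(0<\delta\le1/2\). Apply \(\psi\) a total of \(L\) times to each of \(\delta,\delta b_1,\dots,\delta b_s\). The results are \(\varepsilon,\varepsilon b_1,\dots,\varepsilon b_s\), where \(0<\varepsilon\le\delta^{2^L}\). Use these as layer 0, and replace every product \(xx'\) by

\[
\psi\Bigl(\frac{x+x'}2\Bigr)-\psi\Bigl(\frac{x-x'}2\Bigr).
\]

Divide the simulated values in layer \(l\) by \(\varepsilon^{2^l}\), and let \(e_l\) be their largest deviation from the true values. Then \(e_0=0\). Since \(|\psi(t)-t^2|\le t^4\), we have

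\[
e_{l+1}\le24Ve_l+2(3V)^4\varepsilon^2\qquad\text{whenever }e_l\le1.
\]

For some polynomial \(L\), independent of \(\delta\), all \(e_l\) are less than 1 and all arguments of \(\psi\) have absolute value at most \(\delta\). The marked gates then keep their signs.

Number the evaluations of \(\psi\) by \(k=1,\dots,r\). Denote their arguments by \(t_k\), and put

\[
u_k=\frac{2t_k}{1+t_k^2},\qquad w_k=\frac{2t_k^2}{1+t_k^2}=2\psi(t_k). \tag{4.4}
\]

Each \(t_k\) is an affine form in \(b,w_1,\dots,w_{k-1}\), whose linear coefficients have absolute sum at most 2. Each simulated gate is a linear form in the \(w_k\).

*Step 3. Convex constraints.* Now regard \(b,u,w\) as variables. For binary \(b\), let \(\xi(b)\) be the point \((u,w)\) defined by (4.4). At that point the following quadratics vanish:

\[
E_k=u_k-2t_k+t_kw_k,\qquad E_k'=w_k-t_ku_k,
\]

\[
H=\sum_i(b_i^2-b_i)+\sum_{k=1}^r32^{-k}(u_k^2+w_k^2-2t_ku_k).
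\]

If \(\bar t_k\) is the linear part of \(t_k\), then

\[
2\bar t_ku_k\le\tfrac12u_k^2+8\Bigl(|b|^2+\sum_{l<k}w_l^2\Bigr).
\]

Since \(8/31<1/2\), the quadratic part of \(H\) is at least \(\frac12\,32^{-r}|(b,u,w)|^2\). The quadratic parts of \(E_k\) and \(E'_k\) are at most \(2|(b,u,w)|^2\) in absolute value. With \(\eta=32^{-r}/4\), the constraints

\[
H\pm\eta E_k\le0,\qquad H\pm\eta E_k'\le0\qquad(1\le k\le r) \tag{4.5}
\]

are therefore convex. Fix \(\delta=\eta/20\).

For binary \(b\), all of (4.5) are active at \(\xi(b)\). Consider a direction \((\dot u,\dot w)\) of maximum norm 1 at that point. There \(|t_k|\le\delta\), and \(|u_k|,|w_k|\le2\delta\). Hence

\[
|\dot H|\le\delta,\qquad|\dot E_k-(\dot u_k-2\dot t_k)|\le5\delta,\qquad|\dot E_k'-\dot w_k|\le5\delta.
\]

Either some \(|\dot w_k|\ge1/5\), or some \(|\dot u_k|=1\) while \(|2\dot t_k|\le4/5\). In both cases, one of the functions in (4.5) has directional derivative at least \(\eta(1/5-5\delta)-\delta>0\). By convexity, \(\xi(b)\) is the only solution of (4.5) for this \(b\).

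Finally, add the linear constraints that the simulated marked gates be nonnegative. The resulting system has polynomial bit length. It has a solution with binary \(b\) exactly when the circuit problem has a positive answer. ∎

**Theorem 4.1.** *For systems (1.1) of explicit convex polynomials, the following problems are \(\mathrm{NP}^{\mathrm{PosSLP}}\)-complete. Both remain complete when all degrees are at most two.*

(a) *Decide whether (1.1) has a solution in which prescribed coordinates are integers.*

(b) *Given \(k\), decide whether (1.1) can be made feasible over \(\mathbb R^n\) by removing at most \(k\) constraints.*

*Proof.* For (a), compute \(K\) and guess the integer coordinates. By Lemma 4.1, polynomially many bits suffice. Substitute them into the subsystem \(K\), and certify the remaining continuous system by Theorem 3.2. Hardness is Lemma 4.2.

For (b), guess the constraints to be removed and apply Theorem 3.2. For hardness, take the system of Lemma 4.2 together with \(0\le b_i\le1\), and repeat each constraint \(s+1\) times. Add one copy each of \(b_i\le0\) and \(b_i\ge1\), and put \(k=s\). A successful removal must delete exactly one member of each added pair, and nothing else. It therefore amounts to a choice of binary \(b\) for which the original system is feasible. ∎

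**Corollary 4.1.** *For explicit convex polynomials, the following statements are equivalent: continuous feasibility is in NP; continuous feasibility is in coNP; mixed-integer feasibility is in NP; PosSLP is in NP.*

*Proof.* PosSLP reduces to its complement by \(v\mapsto1-v\). If it is in NP, then \(\mathrm{NP}^{\mathrm{PosSLP}}=\mathrm{NP}\), and Theorems 3.2 and 4.1 give the first three statements. The converse implications follow from Lemma 4.2. ∎

**Example 4.1.** For \(n\ge2\), consider the system

\[
f_1=\tfrac12-x_1\le0,\qquad f_{i+1}=x_i^2-x_{i+1}\le0\quad(1\le i<n),\qquad f_{n+1}=x_n\le0.
\]

It is an IIS, and Algorithm A removes nothing. Suppose that \(p\ge0\) and \(\sum p_if_i>0\) on \(\mathbb R^n\). Irreducibility forces all \(p_i>0\). Evaluation at \(x_i=(3/4)^{2^{i-1}}\) gives

\[
0<p_1/p_{n+1}<4(3/4)^{2^{n-1}}.
\]

Every rational multiplier vector thus has exponential bit length.

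On the other hand, \(O(n)\) operations compute

\[
y_1=\tfrac12,\quad y_{i+1}=y_i^2,\qquad\mu_{n+1}=\mu_n=1/y_n,\quad\mu_i=2y_i\mu_{i+1}\quad(1\le i<n).
\]

These numbers satisfy \(\sum_i\mu_iT_{i,y}=1\), which is a certificate of the form (3.2).

## 5. CONCLUSIONS

For convex polynomial systems with degrees counted in unary, both feasibility and infeasibility have certificates of polynomial length. They are checked by polynomially many exact arithmetic operations and comparisons. For explicit polynomials, the reduction to the killing constraints extends the feasibility certificate to unbounded integer variables. The mixed-integer problem and the decision version of the minimum infeasibility set problem are then complete for \(\mathrm{NP}^{\mathrm{PosSLP}}\).

We have proved that the circuits exist, but we have not given a deterministic method for finding them. In particular, we have not shown that continuous feasibility is in \(\mathrm P^{\mathrm{PosSLP}}\). The argument uses both global convexity and the bound on the degree. It does not cover general convex analytic functions or linear matrix inequalities.
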